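# Multiple-Instance Learning from Pairwise Similarity under Mismatched Pairing: The Statistical-Query Complexity of Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiple-instance learning (MIL) from similar, dissimilar, and unlabeled bags has been developed under the assumption that the two compared bags are chosen independently. Whether it can be made robust to a mismatch of the assumed distribution was left open. We study pairings whose density is within a factor $1\pm\eta$ of the independent one, with $\eta\le1/2$ and no labeling errors. Each bag has $r$ independent instances, $r$ exceeds an absolute constant, and the bag-level prior $\theta\in[0.1,0.9]$ is known. For halfspaces over $d$-dimensional Gaussian instances, with $r$ polynomially bounded in $d$, we prove that polynomial-time statistical-query (SQ) learning is possible if and only if
$$\eta\le\Big(\frac{|2\theta-1|}{\sqrt r}+\frac1r\Big)(\log r)^{O(1)}.$$
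For every $\eta$, we determine the exponent of $d$ up to a constant factor. It reaches $\Theta(\log r)$ while the mismatch is still vanishing. The lower bound holds even when each bag has exactly the assumed distribution and unlabeled bags are unlimited. The same data are then learnable in polynomial time once the bag labels are revealed. We also give a reduction for arbitrary instance distributions and SQ learners whose tolerance to mismatch has the same scale in $r$ and $\theta$.

**Index Terms**—Multiple-Instance Learning, Similar-Dissimilar-Unlabeled Classification, Distribution Mismatch, Statistical Queries

## 1 Introduction

Weakly supervised learning [1], [2] replaces exact labels by information that is cheaper to collect. In *multiple-instance learning* (MIL) [3], a label is attached to a bag of instances and records whether the bag contains a positive one. In *similarity learning* [4], [5], [6], an annotator reports only whether two examples have the same label.

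Each of these problems has a well-developed theory. The sample complexity of MIL grows only logarithmically with the bag size [7]. If the instances of a bag are independent, every efficient statistical-query (SQ) learner [8] gives an efficient MIL algorithm [9]. Independent pairs determine a decision boundary even when the classes are balanced [6]. Feng et al. [10], [11] combined the two forms of supervision and derived risk estimators from similar, dissimilar, and unlabeled bags.

Their estimators require the two compared bags to be independent. This can fail even if the annotator never errs, for example when some comparisons are skipped slightly more often than others. Feng et al. [10] identify the reliance on the assumed distribution as the main limitation of their methods, and ask for methods that are robust to its mismatch. Two questions follow. How much mismatch in the pairing can an efficient learner tolerate? Can unlabeled bags compensate for it?

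We answer both questions for SQ learning of Gaussian halfspaces. Bags have $r$ independent instances with $r$ sufficiently large, the known bag prior $\theta$ lies in $[0.1,0.9]$, and the pair density is within a factor $1\pm\eta$ of the independent one, with $\eta\le1/2$. Set
$$\eta_0=\frac{|2\theta-1|}{\sqrt r}+\frac1r,\qquad \kappa=\min\Big\{x\in[1,\ln r]:\ \eta\le\eta_0\Big(\frac{e\ln r}{x}\Big)^{x}\Big\}.\tag{1}$$
Our contributions are as follows.

- For any instance distribution, an instance-level SQ learner with tolerance $\tau/r$ can be run from pairs and unlabeled bags whenever $\eta\le10^{-5}\tau^2\eta_0$ (Theorem 1).
- Gaussian halfspaces can be learned to bag error $\epsilon$ in time $d^{O(\kappa)}(r/\epsilon)^{O(1)}$, by a moment computation followed by convex minimization (Theorem 2). The mismatch causes no error floor, and $\theta=1/2$ is allowed.
- If $\ln r\le d^{1/4}$, every SQ learner for Gaussian halfspaces needs tolerance $d^{-\Omega(\kappa)}$ or $e^{\Omega(\sqrt d)}$ queries to beat the best constant prediction by a fixed amount (Theorem 3). This holds with exactly correct bag marginals and unlimited unlabeled bags.

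For example, take $r=d$, $\theta=1/2$, and a fixed accuracy. Independent pairs are learnable in polynomial time. An annotator who skips each pair with probability at most $2d^{-0.99}$ can raise the SQ complexity to $d^{\Theta(\log d)}$, without changing the distribution of either bag. Yet $O(d\log d)$ of these pairs suffice statistically, and revealing their bag labels restores polynomial time.

The closest earlier results concern single examples. Exponents logarithmic in the inverse class bias are known for Gaussian halfspaces with Massart noise [12] and in reliable agnostic learning [13]. There are also SQ lower bounds for truncated Gaussians [14] and computational tradeoffs for randomly flipped labels [15]. In our lower bound, all labels and both marginals are exact, and only the pairing changes.

Several of our tools come from earlier work. We use hidden-direction moment matching [16] and the correlation method for SQ lower bounds [17]. The use of duality and hypercontractivity to cancel the low-degree part of a Tribes-like function follows Dachman-Soled et al. [18]. They modify the function, whereas we reweight the measure and then place the reweighting inside a coupling with exact marginals. Recovering directions from Hermite moments is also a known technique [12], [13].

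Section 2 gives the preliminaries. Section 3 presents the data model and the two learning methods. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

This section reviews the learning problems and the Gaussian facts that we need.

### 2.1 Multiple-Instance Learning

An instance $x$ has label $f(x)\in\{0,1\}$, and $\pi=\Pr[f(x)=1]$. A bag $X=(x_1,\dots,x_r)$ consists of i.i.d. instances. Its label $Y=Y_f(X)$ is $+1$ if some $f(x_i)=1$, and $-1$ otherwise. Write
$$\theta=1-(1-\pi)^r,\qquad \Delta=\mathbb E Y=2\theta-1,\qquad \ell=\ln r.$$
Throughout, $\theta\in[0.1,0.9]$ and $r$ exceeds a sufficiently large absolute constant. Hence
$$|\Delta|\le0.8,\qquad 0.1\le r\pi\le2.31,\qquad(1-\pi)^{r-1}\ge0.1 .$$
We will use the identity
$$\mathbb E[Y\mid x_1]=1-2(1-\pi)^{r-1}\big(1-f(x_1)\big).\tag{2}$$
The *bag error* of an instance classifier $h$ is $R(h)=\Pr[Y_h(X)\ne Y]$.

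### 2.2 Similar-Dissimilar-Unlabeled Classification

A pair of bags $(X,X')$ carries the similarity label $Z=YY'$. In [10], similar and dissimilar pairs are independent pairs conditioned on $Z=+1$ and $Z=-1$, and unlabeled bags are draws of $X$. Unless it has a subscript, $\mathbb E$ refers to independent bags, and so do all $L^p$ norms.

### 2.3 Statistical Queries

A statistical query of tolerance $\tau$ is a $[-1,1]$-valued function of one training example. Its answer is any number within $\tau$ of its expectation [8]. For similarity data, an example is a triple $(X,X',Z)$. By Hoeffding's inequality, an SQ algorithm can be run on a sample of size polynomial in $1/\tau$ and the number of queries.

The mean of an unbounded function with second moment $O(1)$ can be found to accuracy $\xi$ with tolerance $\Omega(\xi^2)$, by truncating the function at $O(1/\xi)$. Running times count arithmetic operations, and all implicit constants are absolute.

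### 2.4 Gaussian Halfspaces

In the *Gaussian model*, $x\sim N(0,I_d)$ and $f(x)=\mathbf 1[\langle w,x\rangle>t]$ for an unknown unit vector $w$. The threshold $t$ is determined by $r$ and $\theta$. Let $\varphi$ be the standard normal density. The usual tail bounds give
$$\ell\le t^2\le3\ell,\qquad t\pi\le\varphi(t)\le2t\pi .$$
If $s,s'$ are jointly normal, each standard, with correlation $\cos\alpha$, then
$$\Pr\big[\mathbf 1[s>t]\ne\mathbf 1[s'>t]\big]\le\alpha\varphi(t).\tag{3}$$
Indeed, in polar coordinates a disagreement requires a radius above $t$, which has probability $e^{-t^2/2}$, and an angle in a set of length at most $2\alpha$.

We use the following standard facts about the orthonormal Hermite polynomials $h_j=\mathrm{He}_j/\sqrt{j!}$ (see [19, Ch. 11] for Hermite analysis and hypercontractivity).

**(H1)** The polynomial $\mathrm{He}_j$ is monic, with all zeros in $[-2\sqrt j,2\sqrt j]$. The coefficients of $\mathbf 1[s>t]=\sum_jb_jh_j(s)$ are $b_0=\pi$ and $b_j=\varphi(t)\mathrm{He}_{j-1}(t)/\sqrt{j!}$ for $j\ge1$.

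**(H2)** If $S,S^\rho$ are coordinatewise $\rho$-correlated standard Gaussian vectors, then $\mathbb E[F(S)F(S^\rho)]=\sum_j\rho^j\|F^{=j}\|_2^2$, where $F^{=j}$ is the degree-$j$ Hermite part of $F$.

**(H3)** A polynomial $P$ of degree at most $k$ satisfies $\|P\|_4\le3^{k/2}\|P\|_2$. An indicator $F$ of mean $\pi$ satisfies $\mathbb E[F(S)F(S^\rho)]\le\pi^{2/(1+\rho)}$ for $0\le\rho\le1$.

**(H4)** There are symmetric tensors $H_j(x)\in(\mathbb R^d)^{\otimes j}$ with $\langle H_j(x),v^{\otimes j}\rangle=h_j(\langle v,x\rangle)$ for all unit $v$. Different orders are uncorrelated, and the second moment of $H_j$ is the projection onto symmetric tensors. Moreover, $\mathbb E[f(x)H_j(x)]=b_jw^{\otimes j}$.

Finally, let $G(x)=x\ln(e\ell/x)$ for $0<x\le\ell$. This function is increasing and satisfies $G(x)\ge x$ and $G(\ell)=\ell$. For $0<a\le1$,
$$G(ax)=aG(x)+ax\ln(1/a)\le2\sqrt a\,G(x).\tag{4}$$
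Since $\eta_0e^{G(\ell)}\ge1$, the number $\kappa$ in Eq. (1) is well defined. It satisfies $\eta\le\eta_0e^{G(\kappa)}$, with equality when $\kappa>1$.

## 3 Multiple-Instance Learning from Mismatched Pairs

We first define the generation process. We then give a method for arbitrary instance distributions, followed by a method for the Gaussian model that handles every $\eta\le1/2$.

### 3.1 Generation Process of Training Bags

A pairing is *$\eta$-mismatched* if $(X,X')$ has density $1+\psi(X,X')$ with respect to two independent bags, where $|\psi|\le\eta\le1/2$. We write $\mathbb E_\psi$ and $\Pr_\psi$ for this distribution. The label $Z=YY'$ is always correct, and unlabeled and test bags follow the true bag distribution. The learner knows $r$, $\theta$, and $\eta$, but not $\psi$.

Such pairs arise when an annotator receives independent pairs and answers each with probability $(1+\psi)/(1+\eta)\ge1-2\eta$.

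We call the pairing *calibrated* if $\psi$ is symmetric, both $X$ and $X'$ have exactly the true bag distribution, and $\Pr_\psi[Z=1]=\theta^2+(1-\theta)^2$. Our algorithms do not need calibration, and our lower bound holds even with it.

The pair error $R_\psi(h)=\Pr_\psi[Y_h(X)Y_h(X')\ne Z]$ can be used to select among candidate classifiers.

**Lemma 1.** *If $\Pr[h(x)=1]\le4\pi$, then $10^{-6}R(h)\le R_\psi(h)\le3R(h)$.*

*Proof.* For independent bags, the pair error is $2R(h)(1-R(h))$, as in [6]. The mismatch multiplies it by a factor in $[1/2,3/2]$. Both $h$ and $f$ label a bag negative with probability at least $(1-5\pi)^r\ge(1-\pi)^{6r}\ge10^{-6}$. Hence $1-R(h)\ge10^{-6}$. ∎

In particular, the bag structure rules out the global label flip that similarity data usually leave undetermined.

### 3.2 Learning an Instance-Level Classifier over Any Distribution

The first method extends the SQ reduction of Blum and Kalai [9] to mismatched pairs.

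**Theorem 1.** *Let $\epsilon\le0.1$ and $\tau\le1$. Suppose that an SQ algorithm for labeled instances reaches instance error $\epsilon/r$ in time $n$ with tolerance $\tau/r$. If $\eta\le10^{-5}\tau^2\eta_0$, then bag error $O(\epsilon)$ can be reached with probability at least $0.9$ from $\eta$-mismatched pairs and unlabeled bags, in time $\mathrm{poly}(n,r,1/\tau,1/\epsilon)$.*

*Proof.* For a query $q(x,y)$, let $g=q(\cdot,1)-q(\cdot,0)$. Then
$$\mathbb E\,q(x,f(x))=\mathbb E\,q(x,0)+\pi\,\mathbb Eg+\mathrm{Cov}(f,g).$$
Unlabeled bags give the first two terms to any inverse-polynomial accuracy. Put $F_g(X)=r^{-1/2}\sum_i(g(x_i)-\mathbb Eg)$, so that $\|F_g\|_2\le2$. By Eq. (2),
$$m_g:=\mathbb E[YF_g(X)]=2\sqrt r\,(1-\pi)^{r-1}\mathrm{Cov}(f,g).$$
It suffices to find $m_g$ within $\delta=\tau/(10\sqrt r)$, which gives the covariance within $\tau/(2r)$. By the Cauchy–Schwarz inequality,
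$$\big|\mathbb E_\psi[ZF_g(X)]-\Delta m_g\big|\le2\eta,\qquad \big|\mathbb E_\psi[ZF_g(X)F_{g'}(X')]-m_gm_{g'}\big|\le4\eta .$$
Polynomially many fresh samples therefore give $\Delta m_g$ and $m_gm_{g'}$ within $5\cdot10^{-5}\tau^2\eta_0$.

If $|\Delta|\ge r^{-1/2}$, then $\eta_0\le2|\Delta|/\sqrt r$, and division by $\Delta$ gives $m_g$ within $\delta$.

Otherwise $\eta_0\le2/r$, so all products are known within $\delta^2/100$. If the estimate of $m_g^2$ is at most $\delta^2/2$, use the value $0$ for $m_g$. For every other query, $m_g^2\ge0.49\delta^2$. We then know $|m_g|$ within $\delta/10$, and we know its sign relative to the first such query. Run the algorithm, for at most $n$ steps, with each choice of that first sign. One run receives only valid answers.

The output of a valid run has bag error at most $\epsilon$ and positive rate at most $2\pi$. Estimate the positive rates of the outputs within $\pi$, and discard those with estimate above $3\pi$. Among the rest, return one whose pair error, estimated within $\epsilon$, is smallest. Lemma 1 gives the claim. ∎

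By SQ boosting [20], every class with an efficient distribution-free SQ learner can be learned to error $\epsilon'$ with inverse tolerance $\mathrm{poly}(d)\log(1/\epsilon')/\epsilon'$. For such a class, Theorem 1 tolerates a mismatch of $\eta_0\epsilon^2/(\mathrm{poly}(d)\log^2(r/\epsilon))$.

### 3.3 Learning a Gaussian Halfspace at Every Mismatch Level

**Theorem 2.** *In the Gaussian model with $d\ge2$, there is an SQ algorithm that finds a halfspace of bag error at most $\epsilon$ from any $\eta$-mismatched pairing. Its running time and inverse tolerance are at most $d^{O(\kappa)}(r/\epsilon)^{O(1)}$.*

The algorithm first lists directions, one of which has constant correlation with $w$. It then refines each direction by a convex program. Swapping the two bags at random lets us assume that $\psi$ is symmetric. Fix $\gamma=10^{-5}$.

#### 3.3.1 Candidate Directions from Bag-Level Moments

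**Lemma 2.** *With time and inverse tolerance $d^{O(\kappa)}r^{O(1)}$, one can list $d^{O(\kappa)}$ unit vectors, one of which satisfies $\langle v,w\rangle\ge\gamma$.*

*Proof.* For a degree $k$ chosen below, define
$$\Phi(X)=\frac1{\sqrt r}\sum_{i=1}^r\big(H_1(x_i),\dots,H_k(x_i)\big),\qquad M=\mathbb E_\psi\big[(1-Z)\,\Phi(X)\otimes(1,\Phi(X'))\big].$$
View $M$ as a matrix with $d$ rows, indexed by the first tensor index of $\Phi(X)$, and $d^{O(k)}$ columns. By (H4) and Bessel's inequality, every $F(X,X')$ satisfies
$$\big\|\mathbb E[F\,\Phi(X)\otimes(1,\Phi(X'))]\big\|_{\mathrm F}\le\|F\|_2.\tag{5}$$

Compute $\widehat M$ with $\|\widehat M-M\|_{\mathrm F}\le1/(4r)$. List its normalized nonzero columns and their negatives. It suffices to prove
$$\|\widehat M^\top w\|\ge\gamma\|\widehat M\|_{\mathrm F}>0,\tag{6}$$
because the squares of both sides are sums over the columns.

*Case 1: $\lceil10^4\kappa\rceil\le\ell/100$.* Take $k=\lceil10^4\kappa\rceil$. By Eq. (2) and (H4),
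$$\mu:=\mathbb E[Y\Phi(X)]=2\sqrt r\,(1-\pi)^{r-1}\big(b_jw^{\otimes j}\big)_{1\le j\le k}.$$
By (H1), $\mathrm{He}_{k-1}(t)\ge(t/2)^{k-1}$. Since $\ell/k\ge100$, this gives
$$b_k\ge\pi\big(\ell/(4k)\big)^{k/2}\ge\pi e^{G(k)/4}.$$
Eq. (4) gives $G(k)\ge50G(\kappa)$. Consequently,
$$\|\mu\|\ge0.02\,r^{-1/2}e^{G(k)/4}\ge16\,r^{-1/2}e^{G(\kappa)},$$
and
$$\sigma:=\|\mu\|\sqrt{\Delta^2+\|\mu\|^2}\ge8\eta_0e^{G(\kappa)}\ge8\max(\eta,1/r).$$

Since $\mathbb E\Phi=0$, Eq. (5) shows that $M$ is within $2\eta$ of $-\mu\otimes(\Delta,\mu)$. The latter is a matrix $wz^\top$ with $\|z\|=\sigma$. Thus $\|\widehat M^\top w\|\ge\sigma/2$ and $\|\widehat M\|_{\mathrm F}\le3\sigma/2$, which proves Eq. (6).

*Case 2: $\lceil10^4\kappa\rceil>\ell/100$.* Take $k=\lceil C\ell\rceil=O(\kappa)$ for a large constant $C$. Let $N(X)=\sum_if(x_i)$ and $\lambda=r\pi$, so that $\|N\|_2\le3$. A dissimilar pair contains a negative bag, so
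$$(1-Z)N(X)N(X')=0 .$$
The degree-$k$ truncation of $N$ is $N_k=\lambda+\langle\nu,\Phi\rangle$, where $\nu=\sqrt r\,(b_jw^{\otimes j})_{1\le j\le k}$ and $\|\nu\|^2\le\lambda$.

By (H2), the left side of Eq. (3) equals $2\sum_jb_j^2(1-\cos^j\alpha)$. Taking $\alpha=k^{-1/2}$ yields
$$\|N-N_k\|_2^2=r\sum_{j>k}b_j^2\le7t/\sqrt k .$$
As $(1+\psi)(1-Z)\le3$, a sufficiently large $C$ ensures
$$\big|\mathbb E_\psi[(1-Z)N_k(X)N_k(X')]\big|\le18\|N-N_k\|_2\le10^{-3}.$$

By the symmetry of $\psi$, this expectation equals
$$\lambda^2\,\mathbb E_\psi[1-Z]+\langle M,\nu\otimes(2\lambda,\nu)\rangle .$$
The first term is at least $0.01\cdot0.18$. The tensor $\nu\otimes(2\lambda,\nu)$ is a matrix $wz^\top$ with $\|z\|\le8$. Hence $\|M^\top w\|\ge10^{-4}$. Eq. (5) gives $\|M\|_{\mathrm F}\le3$, and Eq. (6) follows because $r$ is large. ∎

#### 3.3.2 A Convex Formulation

Suppose that $\langle v,w\rangle\ge\gamma$. An instance far out in direction $v$ is then positive with high probability, so any bag dissimilar to its bag is very likely negative. We penalize halfspaces that accept instances of those dissimilar bags.

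**Lemma 3.** *Given a unit vector $v$ with $\langle v,w\rangle\ge\gamma$ and $\zeta\in(0,1)$, one can find $u$ with $\|u-w\|\le3\zeta/\gamma$. The time and inverse tolerance are $\mathrm{poly}(d,r,1/\zeta)$.*

*Proof.* Set
$$\xi=\frac{\gamma\zeta}{8t},\qquad K=10^4\zeta^{-2}e^{(t/\gamma+3)^2/2},\qquad T=\frac{t+\sqrt{2\ln(K/\xi)}}{\gamma},$$
and let $p=\Pr[\langle v,x\rangle>T]$. The numbers $K$, $1/\xi$, and $1/p$ are all at most $(r/\zeta)^{O(1)}$. On the unit ball, consider the convex objective
$$J(u)=\frac Kp\,L(u)-\langle u,v\rangle,\qquad L(u)=\mathbb E_\psi\Big[\mathbf 1\big[Z=-1,\ \langle v,x_1\rangle>T\big]\big(\langle u,x_1'\rangle-t\big)_+\Big].$$
Its Lipschitz constant is $O(K/p)$, and a subgradient can be estimated with $d$ queries. Projected subgradient descent, with subgradients accurate to $\xi/4$ in norm, finds $u$ with $J(u)\le J(w)+\xi$ in polynomially many steps.

Conditional on $\langle v,x\rangle>T$, an instance is negative with probability at most $e^{-(\gamma T-t)^2/2}=\xi/K$. The integrand of $L(w)$ vanishes unless $x_1'$ is positive, in which case $Z=-1$ forces $x_1$ to be negative. Since $1+\psi\le3/2$ and $\mathbb E(\langle w,x\rangle-t)_+\le0.4$, we get
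$$L(w)\le p\xi/K .$$

For a lower bound on $L(u)$, keep only the pairs in which $x_1$ is positive and $X'$ is negative. Since $1+\psi\ge1/2$,
$$L(u)\ge\frac p{40}D(u),\qquad D(u)=\mathbb E\big[\mathbf 1[\langle w,x\rangle\le t]\,(\langle u,x\rangle-t)_+\big].$$
These two bounds and $J(u)\le J(w)+\xi$ imply
$$\langle u,v\rangle\ge\langle w,v\rangle-2\xi,\qquad D(u)\le160/K.\tag{7}$$

Write $u=aw+\beta w_\perp$, where $w_\perp$ is a unit vector orthogonal to $w$ and $\beta\ge0$. The point $x_0=tv/\langle w,v\rangle$ satisfies
$$\|x_0\|\le t/\gamma,\qquad\langle w,x_0\rangle=t,\qquad\langle u,x_0\rangle\ge t-\zeta/4 .$$
Suppose that $\beta>\zeta$, and consider the instances with
$$\langle w,x-x_0\rangle\in[-\beta/4,0],\qquad\langle w_\perp,x-x_0\rangle\in[1,2].$$
They are negative and satisfy $\langle u,x\rangle-t\ge\beta/2$. In the plane spanned by $w$ and $w_\perp$, they form a rectangle of area $\beta/4$ within distance $t/\gamma+3$ of the origin. Therefore
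$$D(u)\ge\frac{\beta^2}{51}e^{-(t/\gamma+3)^2/2}>\frac{160}K,$$
which contradicts Eq. (7).

Hence $\beta\le\zeta$. The first inequality of Eq. (7) now gives $1\ge a\ge1-2\zeta/\gamma$, and the claim follows. ∎

*Proof of Theorem 2.* Apply Lemma 3, with $\zeta=10^{-8}\gamma\epsilon/r$, to every vector listed by Lemma 2. Normalize each nonzero output and use the threshold $t$. Every resulting halfspace has positive rate $\pi$.

One of them is at angle at most $5\zeta/\gamma$ from $w$. By Eq. (3) and a union bound over the bag, its bag error is at most $10^{-7}\epsilon$. Estimate all pair errors within $10^{-7}\epsilon$ and return a minimizer. By Lemma 1, its pair error is at most $5\cdot10^{-7}\epsilon$, and so its bag error is at most $\epsilon$. ∎

## 4 A Matching Lower Bound

This section shows that the exponent in Theorem 2 is optimal for SQ algorithms, up to a constant factor.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds in the Gaussian model, when $d$ is sufficiently large and $\ln r\le d^{1/4}$. Consider an SQ algorithm that makes at most $e^{\sqrt d/10}$ queries of tolerance $d^{-c\kappa}$ and outputs an arbitrary bag classifier. There exist a unit vector $w$, a calibrated $\eta$-mismatched pairing, and valid query answers for which, with probability at least $0.9$, its bag error is at least*
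$$\min(\theta,1-\theta)-3d^{-1/8}.$$
*This remains true if the algorithm has unlimited unlabeled bags.*

The bag label depends only on $S=(\langle w,x_i\rangle)_{i\le r}\sim N(0,I_r)$, so we regard $Y$ as a function on $\mathbb R^r$. Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$, and put
$$W_k=\|\Pi_kY-\Delta\|_2^2 .$$
We show that $W_k$ is small, cancel the low-degree part of $Y$ by a small reweighting, and then turn that reweighting into a calibrated pairing.

### 4.1 Low-Degree Moments of the Bag Label

**Lemma 4.** *For every integer $1\le j\le\ell$, we have $W_j\le e^{8G(j)}/r$.*

*Proof.* Let $\rho=j/\ell$. Let $C_\rho\ge0$ be the covariance of $\mathbf 1[s>t]$ and $\mathbf 1[s^\rho>t]$ for $\rho$-correlated standard normals. By (H3), $C_\rho\le\pi^{2-2\rho}$. By (H2) and the independence of the instances,
$$\rho^jW_j\le\mathrm{Cov}\big(Y(S),Y(S^\rho)\big)=4\Big[\big((1-\pi)^2+C_\rho\big)^r-(1-\pi)^{2r}\Big]\le4rC_\rho .$$
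Now $4r\pi^2\le22/r$ and $\pi^{-2\rho}\le(10r)^{2j/\ell}\le e^{4j}$. Thus $W_j\le(22/r)(e^4\ell/j)^j$. The claim follows from $G(j)\ge j\ge1$. ∎

**Lemma 5.** *If $9^kW_{2k}\le0.01$, there is a function $U$ on $\mathbb R^r$ such that*
$$\Pi_kU=0,\qquad\Pi_k(UY)=\Pi_kY-\Delta,\qquad\|U\|_\infty\le50\cdot3^k\sqrt{W_k}.$$

*Proof.* Let $P$ have degree at most $k$ and $\|P\|_2=1$. By (H3),
$$|\mathbb E[P^2Y]|\le|\Delta|+\|P^2\|_2\sqrt{W_{2k}}\le0.8+3^k\sqrt{W_{2k}}\le0.9 .$$
Hence $\mathbb E[P^2\mathbf 1_A]\ge0.05$ for both $A=\{Y=1\}$ and $A=\{Y=-1\}$. Hölder's inequality gives
$$\mathbb E[|P|\mathbf 1_A]\ge\frac{(\mathbb E[P^2\mathbf 1_A])^{3/2}}{(\mathbb EP^4)^{1/2}}\ge\frac{3^{-k}}{100}.$$
For arbitrary polynomials $P,Q$ of degree at most $k$, it follows that
$$\|P+QY\|_1\ge\frac{3^{-k}}{100}\big(\|P+Q\|_2+\|P-Q\|_2\big)\ge\frac{3^{-k}}{50}\|Q\|_2 .$$

Therefore $P+QY\mapsto\mathbb E[Q(\Pi_kY-\Delta)]$ is a well-defined linear functional on a subspace of $L^1$, of norm at most $50\cdot3^k\sqrt{W_k}$. By the Hahn–Banach theorem, it is represented by some $U\in L^\infty$ with the same norm. Taking $Q=0$ and then $P=0$ gives the two identities. ∎

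### 4.2 Construction of a Calibrated Pairing

From now on, let $k=\lfloor10^{-4}\kappa\rfloor$. For $z=\pm1$, put $p_z=(1+z\Delta^2)/2\ge0.18$.

**Lemma 6.** *There is a function $\psi(S,S')$ that defines a calibrated $\eta$-mismatched pairing and satisfies, for $z=\pm1$,*
$$(\Pi_k\otimes\Pi_k)\big[(1+\psi)\mathbf 1[YY'=z]\big]=p_z.\tag{8}$$

*Proof.* If $k=0$, take $\psi=0$. Otherwise $\kappa>1$, so $\eta=\eta_0e^{G(\kappa)}$. Eq. (4) gives $G(k)\le G(\kappa)/50\le\ell/50$. Using $G(2k)\le2G(k)$ and Lemma 4, we get
$$9^kW_{2k}\le e^{19G(k)}/r\le r^{-0.6}\le0.01 .$$
Lemma 5 then provides $U$ with $\|U\|_\infty\le e^{10G(k)}/\sqrt r\le1$. Write $g=\Pi_kY-\Delta$, and define
$$V=\frac{(1-U)(Y-\Delta)}{1-\Delta^2}.$$
Then $\|V\|_\infty\le10$. From $\Pi_kU=0$, $\Pi_k(UY)=g$, and $Y^2=1$, we obtain
$$\Pi_kV=\frac{g-g}{1-\Delta^2}=0,\qquad\Pi_k(VY)=\frac{1-\Delta(\Delta+g)+\Delta g}{1-\Delta^2}=1 .$$

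Now set
$$\psi(S,S')=-U(S)U(S')-\Delta\big(U(S)V(S')+V(S)U(S')\big).\tag{9}$$
This function is symmetric. It integrates to zero in each variable, because $\mathbb EU=\mathbb EV=0$, so both marginals are exact. Its size is bounded by
$$|\psi|\le\frac{e^{20G(k)}}r+\frac{20|\Delta|e^{10G(k)}}{\sqrt r}\le\eta_0e^{20G(k)}\le\eta .$$

Finally, $(\Pi_k\otimes\Pi_k)(1+\psi)=1$, and
$$(\Pi_k\otimes\Pi_k)\big[(1+\psi)YY'\big]=(\Delta+g)\otimes(\Delta+g)-g\otimes g-\Delta(g\otimes1+1\otimes g)=\Delta^2 .$$
Since $\mathbf 1[YY'=z]=(1+zYY')/2$, Eq. (8) follows. Taking expectations in Eq. (8) gives $\Pr_\psi[Z=1]=p_1=\theta^2+(1-\theta)^2$. ∎

The two terms of Eq. (9) account for the two terms of $\eta_0$.

### 4.3 Analysis of Statistical Queries

*Proof of Theorem 3.* For a unit vector $w$, let $\mathcal D_w$ be the law of $(X,X',Z)$ obtained by applying Lemma 6 to the projections on $w$. Under the reference law $\mathcal D_0$, let $X$, $X'$, and $Z$ be independent, with Gaussian bags and $\Pr[Z=z]=p_z$. The density of $\mathcal D_w$ with respect to $\mathcal D_0$ is
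$$\Lambda_w=(1+\psi)\mathbf 1[YY'=Z]/p_Z\le9 .$$
For each value of $Z$, the function $\Lambda_w-1$ of the $2r$ projections has squared norm at most $9$. By Eq. (8), it has no Hermite part of degree at most $k$. Hence (H2) gives
$$\big|\mathbb E_{\mathcal D_0}[(\Lambda_w-1)(\Lambda_{w'}-1)]\big|\le9|\langle w,w'\rangle|^{k+1}.\tag{10}$$

Two random unit vectors satisfy $|\langle w,w'\rangle|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. So there is a set $\mathcal W$ of at least $e^{\sqrt d/5}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value.

We use the following counting bound twice. Suppose that $|\langle F_w,F_{w'}\rangle|\le9|\langle w,w'\rangle|^m$ for all $w,w'\in\mathcal W$, and that $\|q\|_2\le1$. Let $B$ be the set of $w\in\mathcal W$ with $|\langle q,F_w\rangle|>5d^{-m/8}$. For suitable signs,
$$25d^{-m/4}|B|^2\le\Big\|\sum_{w\in B}\pm F_w\Big\|_2^2\le9|B|+9d^{-m/4}|B|^2 .$$
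Therefore $|B|\le d^{m/4}$.

Take $c=10^{-4}/16$. Since $k+1>10^{-4}\kappa$, we have $d^{-c\kappa}\ge5d^{-(k+1)/8}$ for large $d$. Let the oracle answer with the expectation under $\mathcal D_0$ whenever that answer is valid, and with the true expectation otherwise.

Fix the randomness of the algorithm. This includes its unlabeled bags, whose law does not depend on $w$. Consider the run in which every answer is the $\mathcal D_0$-expectation, and let $\widehat Y$ be its output. By Eq. (10) and the counting bound, each answer is invalid for at most
$$d^{(k+1)/4}=e^{O(d^{1/4}\ln d)}$$
members of $\mathcal W$. Thus this is the actual run for all but an $o(1)$ fraction of $\mathcal W$.

Let $Y_w$ denote the bag label for direction $w$. By (H2), the functions $Y_w-\Delta$ satisfy the hypothesis of the counting bound with $m=1$. For all but $d^{1/4}$ members of $\mathcal W$, we therefore have
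$$\mathbb E[\widehat YY_w]\le|\Delta|+5d^{-1/8}.$$
For these $w$, the error of $\widehat Y$ is at least $\min(\theta,1-\theta)-3d^{-1/8}$. Averaging over the randomness of the algorithm gives a single $w$ on which it fails with probability $1-o(1)$. ∎

The proof uses only the Gaussian measure of the set $\{s>t\}$. It applies equally to any rule $\mathbf 1[\langle w,x\rangle\in A]$ with positive rate $\pi$.

The same examples also defeat low-degree tests. Take $n\le d^{c\kappa}$ pairs, and average their likelihood ratio over $w\in\mathcal W$. Project it onto sums of functions that each depend on at most $D\le d^{1/5}$ pairs. By Eq. (10), the projection has squared norm at most
$$\mathbb E_{w,w'}\sum_{j\le D}\binom nj\big(9|\langle w,w'\rangle|^{k+1}\big)^j\le e^{9nd^{-(k+1)/4}}+\frac{(1+9n)^D}{|\mathcal W|}=1+o(1).$$

### 4.4 Further Analysis

**Corollary 1.** *In the Gaussian model, let $r$ be polynomially bounded in $d$.*

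1. *Polynomial-time SQ learning, with inverse-polynomial tolerance, from all $\eta$-mismatched pairings is possible if and only if $\eta\le\eta_0(\log r)^{O(1)}$.*
2. *If $\eta\ge\eta_0r^b$ for a fixed $b>0$, then the SQ complexity of reaching bag error $0.05$, measured as the larger of the query count and the inverse tolerance, is $d^{\Theta(\log r)}$, with constants depending on $b$.*

*Both statements remain true when only calibrated pairings are allowed.*

*Proof.* By Eq. (1), $\kappa$ is bounded exactly when $\eta/\eta_0\le(\log r)^{O(1)}$. If $\eta\ge\eta_0r^b$, then Eq. (4) gives $b\ell\le G(\kappa)\le2\sqrt{\kappa\ell}$, so $b^2\ell/4\le\kappa\le\ell$. Apply Theorems 2 and 3. ∎

The next proposition shows that the obstacle is computational, and that it disappears with labeled bags.

**Proposition 1.** *Consider the Gaussian model with any $\eta\le1/2$, and let $\epsilon\le1/2$.*

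1. *With unrestricted running time, $O(d\log r\log(1/\epsilon)/\epsilon)$ pairs suffice for bag error $\epsilon$ with probability at least $0.9$.*
2. *If the pairing is calibrated and the bag labels are revealed, then the same guarantee is attained in time $\mathrm{poly}(d,r,1/\epsilon)$.*

*Proof.* The pair classifiers induced by halfspaces have VC dimension $O(d\log r)$ [7]. By the standard bound for consistent learners [21], any consistent halfspace with threshold $t$ has pair error at most $10^{-6}\epsilon$ with the stated probability. Lemma 1 proves the first claim.

For the second, the marginal of $X$ is exact, so Eq. (2) gives
$$\mathbb E_\psi\Big[Y\sum_ix_i\Big]=2r(1-\pi)^{r-1}\varphi(t)\,w .$$
The coefficient is at least $0.02t$. The empirical mean of polynomially many bags thus determines $w$ to angle $\epsilon/r$, and Eq. (3) completes the proof. ∎

## 5 Conclusion

We studied MIL from similar, dissimilar, and unlabeled bags when the pairing departs from independence by a factor $1\pm\eta$. For Gaussian halfspaces with independent instances, a known prior in $[0.1,0.9]$, and large but polynomially bounded bags, efficient SQ learning tolerates a mismatch of $|2\theta-1|/\sqrt r+1/r$ times a polylogarithmic factor in $r$, and no more. Beyond this level, the exponent of $d$ is $\Theta(\kappa)$ even with unlimited unlabeled bags. Larger bags therefore make efficient similarity learning more fragile, although they barely affect its sample complexity.

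The lower bound covers SQ algorithms and low-degree tests. We do not prove hardness for all polynomial-time algorithms. The results are asymptotic, and we have not optimized the constants, which are large. It remains open to base the lower bound on a standard computational assumption, and to determine the exact tolerance for non-Gaussian instances.
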